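\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inn}[1]{\langle#1\rangle}
\numberwithin{equation}{section}

\title{Convergence of Online Mirror Descent\\ with Arbitrary Mirror Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei and Zhou proved that noisy online mirror descent converges in expected Bregman distance exactly when the step sizes tend to zero and are not summable, provided that the convexity of the mirror map is controlled by that of the risk. This hypothesis forces both functions to grow quadratically. We remove it. For smooth convex losses whose risk has a unique minimizer, and for every strongly convex mirror map, the same step size condition characterizes convergence in probability. It characterizes convergence in expected Bregman distance as soon as the gradient noise at the minimizer has four moments. Three moments suffice for $p$-norm divergences and strongly smooth mirror maps. Neither exponent can be lowered. Both belong to a sharp scale $4-2\gamma$, whose endpoint $\gamma=1$ contains the characterization of Lei and Zhou. For polynomially decaying step sizes we also find the exact worst-case exponent of the convergence rate. The proofs use a Lyapunov function with a moving threshold, and a planar mirror map that carries a single large gradient through a long cascade.
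\end{abstract}

\section{Introduction}

Online mirror descent processes one sample at a time and uses a mirror map to adapt its steps to the geometry of the data. This paper asks which step sizes make it converge when nothing is assumed about how the mirror map fits the learning problem.

Equip $\R^d$ with a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The Bregman distance of a differentiable convex function $g$ is
$D_g(\tilde w,w)=g(\tilde w)-g(w)-\inn{\tilde w-w,\nabla g(w)}$.
We call $g$ $\sigma$-strongly convex if $D_g(\tilde w,w)\ge\frac\sigma2\|\tilde w-w\|^2$ everywhere, and $L$-strongly smooth if $D_g(\tilde w,w)\le\frac L2\|\tilde w-w\|^2$ everywhere. A \textbf{mirror map} is a differentiable function $\Psi:\R^d\to\R$ that is $\sigma$-strongly convex for some $\sigma>0$. Its gradient is a homeomorphism of $\R^d$. A standard example is the $p$-norm divergence $\Psi_p=\frac12\|\cdot\|_p^2$ with $1<p\le2$.

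Let $z_1,z_2,\dots$ be independent copies of a random sample $Z$. Given a loss $f(w,z)$, a point $w_1$ and deterministic step sizes $\eta_t>0$, \textbf{online mirror descent} (OMD) is the iteration
\begin{equation}\label{omd}
\nabla\Psi(w_{t+1})=\nabla\Psi(w_t)-\eta_t\nabla f(w_t,z_t),
\end{equation}
where gradients are taken in $w$. Its target is a minimizer $w^*$ of the risk $F(w)=\E f(w,Z)$. In learning problems $z=(x,y)$ and $f(w,z)=\phi(\inn{w,x},y)+r(w)$, with a nonnegative loss $\phi$ and a nonnegative regularizer $r$.

Lei and Zhou \cite[Theorem 2]{LZ} showed that, for noisy problems, $\E D_\Psi(w^*,w_t)\to0$ if and only if
\begin{equation}\label{steps}
\lim_{t\to\infty}\eta_t=0\quad\text{and}\quad\sum_{t=1}^\infty\eta_t=\infty .
\end{equation}
They assume that $\|\nabla\Psi(w)\|_*\le C(1+\|w\|)$ and that
\begin{equation}\label{control}
\inn{w-w^*,\nabla F(w)}\ge\Omega\big(D_\Psi(w^*,w)\big),\qquad w\in\R^d,
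\end{equation}
for a convex function $\Omega$ with $\Omega(0)=0$ and $\Omega(u)>0$ for $u>0$. The right side of \eqref{control} grows at least quadratically. Hence \eqref{control} fails for every Lipschitz risk, whatever the mirror map. It also fails for every mirror map of superquadratic growth, whatever the smooth risk.

We show that \eqref{steps} remains \textbf{necessary and sufficient} without these two assumptions, and we find the \textbf{exact moment exponent} that this requires of the noise. The following special case, proved in Section \ref{sec:explicit}, covers unregularized logistic and Huber regression, where \eqref{control} never holds.

\begin{theorem}\label{thm:example}
Let $f(w,z)=\phi(\inn{w,x},y)$ with bounded inputs $x$. Assume that $\phi(\cdot,y)$ is convex and that its derivative is bounded and Lipschitz, uniformly in $y$. Assume that $F$ is finite, has a unique minimizer $w^*$, and $\Pp(\nabla f(w^*,Z)\neq0)>0$. Then, for every mirror map $\Psi$,
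\[
\E D_\Psi(w^*,w_t)\to0\iff\E\|w_t-w^*\|^2\to0\iff\eqref{steps}.
\]
\end{theorem}

For unbounded noise the answer depends on how long the algorithm remembers one large gradient. We bound this time by a Lyapunov function that changes with the time left before the horizon. We then construct problems showing that the bound is sharp.

\section{Main Results}

Throughout, $f(\cdot,z)$ is convex, differentiable and $L$-strongly smooth for almost every $z$. The risk $F$ is finite and has a minimizer $w^*$, and the noise
\[
\xi=\nabla f(w^*,Z)
\]
satisfies $\E\|\xi\|_*^2<\infty$. The last condition is automatic for the nonnegative losses of \cite{LZ}, since then $\|\xi\|_*^2\le2Lf(w^*,Z)$. We have $\nabla F(w)=\E\nabla f(w,Z)$ and $\E\xi=0$. A \emph{problem} consists of a mirror map, a loss and a law of $Z$ with these properties. We write
\[
D(w)=D_\Psi(w^*,w),\qquad G(w)=\inn{w-w^*,\nabla F(w)},\qquad A_t=\E D(w_t).
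\]

\begin{definition}
Let $0\le\gamma\le1$. The pair $(\Psi,F)$ has \emph{growth order} $\gamma$ if $w^*$ is the only minimizer of $F$ and
\[
\liminf_{\|w\|\to\infty}\frac{G(w)}{D(w)^\gamma}>0 .
\]
\end{definition}

By Proposition \ref{prop:growth} below, growth order $0$ means only that the minimizer is unique.

\subsection{General results}

Our first result is the characterization of convergence.

\begin{theorem}\label{thm:main}
Consider problems with a unique minimizer and $\Pp(\xi\ne0)>0$.
\begin{enumerate}[(a)]
\item $w_t\to w^*$ in probability if and only if \eqref{steps} holds.
\item Suppose that $(\Psi,F)$ has growth order $\gamma\in[0,1]$ and $\E\|\xi\|_*^{4-2\gamma}<\infty$. Then $A_t\to0$ if and only if \eqref{steps} holds. In particular, this equivalence holds for every mirror map when $\E\|\xi\|_*^4<\infty$.
\item The exponent $4-2\gamma$ is optimal. For $0\le\gamma<1$ and $2\le q<4-2\gamma$, there are a problem of growth order $\gamma$ with $\E\|\xi\|_*^q<\infty$, and step sizes $\eta_t=t^{-a}$ with $0<a<1$, such that $\limsup_tA_t=\infty$.
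\end{enumerate}
\end{theorem}

Our second result treats polynomially decaying step sizes, both below and above the critical moment. For rates we use the local condition
\begin{equation}\label{local}
G(w)\ge\mu_0D(w)\quad\text{in a neighborhood of }w^*,\text{ for some }\mu_0>0 .
\end{equation}

\begin{theorem}\label{thm:rate}
Let $0\le\gamma<1$, $q>2$, $0<a<1$ and $\eta_t=\eta_1t^{-a}$. Put
\[
\nu=\frac{(1-a)(q-2)}{2-2\gamma}-\max\{1-aq,0\}.
\]
Consider problems of growth order $\gamma$ with $\E\|\xi\|_*^q<\infty$.
\begin{enumerate}[(a)]
\item If $\nu\ge0$, then $A_T\to0$.
\item If \eqref{local} holds, then $A_T=O(T^{-a}+T^{-\nu})$, with an extra factor $\log T$ in the second term when $aq=1$.
\item For every $\delta>0$ there is such a problem that satisfies \eqref{local} and has $\limsup_TT^{\nu+\delta}A_T=\infty$.
\end{enumerate}
\end{theorem}

Thus, for $2<q<4-2\gamma$, all these problems converge if and only if
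\[
a\ge\frac{4-2\gamma-q}{2+(1-2\gamma)q}.
\]
The term $T^{-a}$ in (b) is attained by $\Psi(w)=w^2/2$ and $f(w,y)=(w-y)^2/2$, for which $A_{t+1}=(1-\eta_t)^2A_t+\eta_t^2\operatorname{Var}(Y)/2$. So the worst-case rate exponent under \eqref{local} is exactly $\min\{a,\nu\}$.

Our third result identifies the step size condition when only the variance is finite.

\begin{theorem}\label{thm:variance}
A step size sequence gives $A_t\to0$ for every problem with a unique minimizer if and only if $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\end{theorem}

All our counterexamples have the form $\phi(\inn{w,x},y)+r(w)$ with $\phi,r\ge0$ and bounded inputs, so they lie within the model of \cite{LZ}. For $\gamma\ge1/2$ they use gradient descent on the line. For $\gamma<1/2$ they use a mirror map on the plane.

\subsection{Results for particular mirror maps}

The next proposition, proved in Section \ref{sec:explicit}, gives the growth order in common situations.

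\begin{proposition}\label{prop:growth}
Condition \eqref{control} implies growth order $1$. If $w^*$ is the only minimizer of $F$, the following hold.
\begin{enumerate}[(a)]
\item The pair $(\Psi,F)$ has growth order $0$.
\item If $\Psi(w)=O(\|w\|^l)$ and $F(w)-F(w^*)\ge c\|w\|^k$ for large $w$, with $c,k>0$, then it has growth order $k/l$. One may always take $k=1$.
\item If it has growth order $\gamma$, then for each $\epsilon\in(0,1]$ there is $\mu>0$ with
\begin{equation}\label{drift}
G(w)\ge\mu\min\{D(w),D(w)^\gamma\}\quad\text{whenever }D(w)\ge\epsilon .
\end{equation}
Under \eqref{local} one may also take $\epsilon=0$.
\end{enumerate}
\end{proposition}

Hence $4-2/l$ moments suffice when $\Psi(w)=O(\|w\|^l)$. In particular, three moments suffice whenever $\|\nabla\Psi(w)\|_*\le C(1+\|w\|)$. This includes $\Psi_p$ and all strongly smooth mirror maps.

\subsection{Comparison with earlier work}

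Lin and Zhou \cite{LinZ} characterized the convergence of the randomized Kaczmarz algorithm by \eqref{steps}, and Lei and Zhou \cite{LZ} extended this to OMD. The equivalence in \cite[Theorem 2]{LZ} is contained in the case $\gamma=1$ of Theorem \ref{thm:main}(b). Their noise assumption $\inf_w\E\|\nabla f(w,Z)\|_*>0$ is needed here only at $w=w^*$. We use their one-step identity and their co-coercivity argument. Their upper and lower bounds of order $1/T$ are already tight under their assumptions, and we do not change them.

Later work on stochastic mirror descent proves almost sure convergence under variational coherence \cite{ZMBBG}, and last-iterate bounds on function values \cite{LiuZhou}. Liu \cite{Liu} allows infinite variance. His bounds on the Bregman distance assume $F-\min F\ge\mu D$, which is a condition of order $1$. Nguyen et al.\ \cite{NNNM} relate noise moments to step sizes for almost sure convergence, in the range $a>1/q$. In Theorem \ref{thm:main}, one fixed moment works for all sequences satisfying \eqref{steps}, however slow or irregular.

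The closest results without quadratic growth concern Euclidean stochastic gradient descent. Gadat and Panloup \cite{GP} and Zhang, Huo, Chen and Xie \cite{ZHCX} bound moments of the error for locally strongly convex risks with subquadratic tails. They use polynomial step sizes and noise with tails of exponential type. The paper \cite{ZHCX} also treats higher moments and does not need convex sample losses, so its results are not contained in ours. For convex losses, we replace the exponential tails by the optimal polynomial moment and allow every mirror map. For convergence we need neither local strong convexity nor regular step sizes.

Several ideas have classical sources. Kiefer and Wolfowitz \cite{KW} found that a reflected random walk with constant negative drift loses one moment, which explains the exponent $3$. Pemantle and Rosenthal \cite{PR} studied this loss for general sequences with negative drift. Time-dependent Lyapunov functions are standard for subgeometric Markov chains \cite{DFMS}, and a piecewise, time-independent one is used in \cite{ZHCX}. The sufficiency in Theorem \ref{thm:variance} is in the spirit of Robbins and Siegmund \cite{RS}; the point of that theorem is the necessity. To our knowledge, the loss of a further moment through the geometry of the mirror map has not been observed before.

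\section{A Key Inequality and Idea of Analysis}

We use the notation
\[
\theta_t=\nabla\Psi(w_t),\quad\theta^*=\nabla\Psi(w^*),\quad V_t=D(w_t),\quad g_t=\nabla f(w_t,z_t),\quad\xi_t=\nabla f(w^*,z_t),
\]
and $b=\E\|\xi\|_*^2/\sigma$. Conditional expectation given $z_1,\dots,z_{t-1}$ is denoted by $\E_t$. Positive constants $c,C$ may change from line to line.

Strong convexity and the identity $D_\Psi(\tilde w,w)+D_\Psi(w,\tilde w)=\inn{w-\tilde w,\nabla\Psi(w)-\nabla\Psi(\tilde w)}$ give
\begin{equation}\label{sandwich}
\frac\sigma2\|w-\tilde w\|^2\le D_\Psi(\tilde w,w)\le\frac1{2\sigma}\|\nabla\Psi(w)-\nabla\Psi(\tilde w)\|_*^2 .
\end{equation}
Every convex $L$-strongly smooth function $g$ is co-coercive \cite[Lemma 12]{LZ}:
\begin{equation}\label{coco}
\|\nabla g(w)-\nabla g(\tilde w)\|_*^2\le L\inn{w-\tilde w,\nabla g(w)-\nabla g(\tilde w)} .
\end{equation}
In particular its gradient is $L$-Lipschitz, so
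\begin{equation}\label{increment}
\|\theta_{t+1}-\theta_t\|_*\le\eta_t\big(L\sigma^{-1}\|\theta_t-\theta^*\|_*+\|\xi_t\|_*\big).
\end{equation}
By induction, $\E\|\xi\|_*^q<\infty$ with $q\geq2$ implies $\E V_t^{q/2}<\infty$ for every $t$.

\begin{lemma}\label{lem:onestep}
Suppose that $\eta_t\le\sigma/(2L)$, and put
\[
P_t=\frac{\eta_t}2\inn{w_t-w^*,g_t-\xi_t},\qquad M_t=-\eta_t\inn{w_t-w^*,\xi_t},\qquad Q_t=\frac{\eta_t^2}{\sigma}\|\xi_t\|_*^2 .
\]
Then $0\le P_t\le V_t/2$, $M_t^2\le2V_tQ_t$ and $V_{t+1}\le V_t-P_t+M_t+Q_t$. Moreover $\E_tP_t=\eta_tG(w_t)/2$, $\E_tM_t=0$ and $\E_tQ_t=b\eta_t^2$. Hence
\begin{equation}\label{mean}
\E_tV_{t+1}\le V_t-\frac{\eta_t}2G(w_t)+b\eta_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
Expanding the Bregman distances, as in \cite[Lemma 9]{LZ}, gives
\[
V_{t+1}=V_t-\eta_t\inn{w_t-w^*,g_t}+D_\Psi(w_t,w_{t+1})=V_t-2P_t+M_t+D_\Psi(w_t,w_{t+1}).
\]
By \eqref{sandwich} and \eqref{coco},
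\[
D_\Psi(w_t,w_{t+1})\le\frac{\eta_t^2}\sigma\|g_t-\xi_t\|_*^2+Q_t\le\frac{2L\eta_t}\sigma P_t+Q_t\le P_t+Q_t .
\]
The bounds on $P_t$ and $M_t$ follow from $0\le\inn{w_t-w^*,g_t-\xi_t}\le L\|w_t-w^*\|^2$ and $\|w_t-w^*\|^2\le2V_t/\sigma$. The conditional means follow from the independence of $z_t$ and $w_t$.
\end{proof}

Under \eqref{control}, Jensen's inequality turns \eqref{mean} into a closed recursion for $A_t$. For $\gamma<1$ the drift is concave in $V_t$ and this step is not available. The following picture guides our analysis. A sample with $\eta_t\|\xi_t\|_*=R$ raises $V_t$ to about $R^2$. The drift removes this error after a total step length of about $R^{2-2\gamma}$. The product $R^{4-2\gamma}$ suggests the critical moment. We therefore count an error in full if it is too large to be removed before the horizon $T$, and we discount it by a high power otherwise.

The high power is handled by an elementary lemma, proved in the appendix.

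\begin{lemma}\label{lem:power}
For each integer $m\ge3$ there is $C_m\ge1$ with the following property. Let $v,Q\ge0$, $0\le P\le v/2$, $M^2\le2vQ$ and $0\le v'\le v-P+M+Q$. Then
\[
\Pi:=v^m+v^{m-1}\big(-P/2+mM+C_mQ\big)\ge0 .
\]
If $Q\le v$, then $(v')^m\le\Pi$. If $Q>v$, then $v'\le4Q$.
\end{lemma}

Fix an integer $m\ge3$ and $\alpha\in\{0,1\}$. With the convention $v^0=1$, define
\[
\varphi_K(v)=\min\{v^\alpha,K^{\alpha-m}v^m\},\qquad v\ge0,\ K\ge1 .
\]
The two branches meet at $v=K$. The choice $\alpha=0$ will give convergence in probability, and $\alpha=1$ convergence in expectation.

\begin{proposition}\label{prop:key}
Assume \eqref{drift} with $\gamma\in[0,1)$ and $\epsilon\in[0,1]$. Put $\beta=1-\gamma$ and $\kappa=\beta\mu/(8m)$. Let $n$ be such that $\eta_t\le\min\{1,\sigma/(2L),1/\kappa\}$ and $8C_mb\eta_t\le\mu$ for all $t\ge n$. For $n\le t\le T$ put
\[
K_t=\Big(1+\kappa\sum_{i=t}^{T-1}\eta_i\Big)^{1/\beta}.
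\]
Then, with $C$ depending only on $m,\beta,\sigma,b$,
\begin{equation}\label{key}
\E\varphi_1(V_T)\le\E\varphi_{K_n}(V_n)+\epsilon^m+C\sum_{t=n}^{T-1}\Big(\eta_t^2K_t^{\alpha-m}+\E\varphi_{K_t}\big(\eta_t^2\|\xi\|_*^2\big)\Big).
\end{equation}
\end{proposition}

\begin{proof}
Fix $t\in[n,T)$ and write $v=V_t$, $\eta=\eta_t$, $K=K_t$ and $K'=K_{t+1}$. Bernoulli's inequality gives
\begin{equation}\label{ratio}
(K'/K)^{m-\alpha}=(1-\kappa\eta K^{-\beta})^{(m-\alpha)/\beta}\ge1-\frac{\mu\eta}8K^{-\beta}.
\end{equation}
We claim that
\begin{equation}\label{claim}
\E_t\varphi_{K'}(V_{t+1})\le\varphi_K(v)+\epsilon^m\big((K')^{\alpha-m}-K^{\alpha-m}\big)+C_mb\eta^2(K')^{\alpha-m}+\E\varphi_{K'}(4Q_t).
\end{equation}
The last three terms are nonnegative.

Suppose first that $v\ge K$. Then $G(w_t)\ge\mu$, so \eqref{mean} gives $\E_tV_{t+1}\le v$. Hence $\E_t\varphi_{K'}(V_{t+1})\le\E_tV_{t+1}^\alpha\le v^\alpha=\varphi_K(v)$.

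Suppose now that $v<K$, so that $\varphi_K(v)=K^{\alpha-m}v^m$. Apply Lemma \ref{lem:power} to the quantities of Lemma \ref{lem:onestep}. Since $\Pi\ge0$, in both cases of that lemma we have
\[
\varphi_{K'}(V_{t+1})\le(K')^{\alpha-m}\Pi+\varphi_{K'}(4Q_t),
\]
and
\[
\E_t\Pi=v^m+v^{m-1}\Big(C_mb\eta^2-\frac\eta4G(w_t)\Big).
\]
If $v<\epsilon$, then $\E_t\Pi\le v^m+C_mb\eta^2$, and \eqref{claim} follows from $v^m\le\epsilon^m$. If $\epsilon\le v<K$, then \eqref{drift} gives $G(w_t)\ge\mu vK^{-\beta}$. We also have
\[
v^{m-1}\Big(C_mb\eta^2-\frac\eta8G(w_t)\Big)\le C_mb\eta^2 .
\]
This is clear for $v\le1$, and for $v>1$ the left side is nonpositive because $G(w_t)\ge\mu$. Thus $\E_t\Pi\le(1-\frac{\mu\eta}8K^{-\beta})v^m+C_mb\eta^2$, and \eqref{claim} follows from \eqref{ratio}.

Take expectations in \eqref{claim} and sum over $t$. Since $K_T=1$, the terms containing $\epsilon^m$ telescope to at most $\epsilon^m$. Finally, $K_t\le2^{1/\beta}K_{t+1}$, and $\varphi_K(sv)\le s^m\varphi_K(v)$ for $s\ge1$. This gives \eqref{key}.
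\end{proof}

\section{Convergence under Moment Conditions}\label{sec:conv}

This section proves parts (a) and (b) of Theorems \ref{thm:main} and \ref{thm:rate}.

\subsection{Necessity of the step size condition}

By \eqref{sandwich}, $A_t\to0$ implies convergence in probability. So the following proposition gives the necessity in both parts of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:nec}
If $\Pp(\xi\ne0)>0$ and $w_t\to w^*$ in probability, then \eqref{steps} holds.
\end{proposition}

\begin{proof}
By continuity, $\theta_t\to\theta^*$ in probability. Hence $\eta_tg_t=\theta_t-\theta_{t+1}\to0$ in probability. Choose $c>0$ with $\Pp(\|\xi\|_*>2c)>0$. Since $\|g_t-\xi_t\|_*\le L\|w_t-w^*\|$, we have $\liminf_t\Pp(\|g_t\|_*>c)>0$. Therefore $\eta_t\to0$.

Suppose that $\sum_t\eta_t<\infty$, and put $u_t=\E\|\theta_t-\theta^*\|_*$. By \eqref{increment}, $u_{t+1}\le(1+L\eta_t/\sigma)u_t+\eta_t\E\|\xi\|_*$, so $u_t$ is bounded. By \eqref{increment} again, $\sum_t\E\|\theta_{t+1}-\theta_t\|_*<\infty$. Thus $\theta_t$ converges in $L^1$. Its limit must be $\theta^*$, so $u_t\to0$. On the other hand, conditional Jensen's inequality gives
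\[
u_{t+1}\ge\E\|\theta_t-\theta^*-\eta_t\nabla F(w_t)\|_*\ge(1-L\eta_t/\sigma)u_t .
\]
For large $n$ the product $\prod_{t\ge n}(1-L\eta_t/\sigma)$ is positive, so $u_n=0$ for all large $n$. Then $w_n=w_{n+1}=w^*$ almost surely, and \eqref{omd} gives $\xi_n=0$ almost surely. This is a contradiction.
\end{proof}

\subsection{Sufficiency of the step size condition}

If $\alpha=0$, then $\E\varphi_1(V_T)\to0$ implies $V_T\to0$ in probability. If $\alpha=1$, it implies $A_T\to0$, because $v\le\delta+\delta^{1-m}\varphi_1(v)$ for all $\delta\in(0,1]$. So it is enough to control the left side of \eqref{key}.

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}(a) and (b)]
Assume \eqref{steps}. Fix $\epsilon\in(0,1]$ and take $\mu$ from Proposition \ref{prop:growth}(c), with $\gamma=0$ in part (a).

If $\gamma=1$, then $G\ge\mu(D-\epsilon)$ everywhere. By \eqref{mean},
$A_{t+1}-2\epsilon\le(1-\mu\eta_t/2)(A_t-2\epsilon)$ for large $t$. Hence $\limsup_tA_t\le2\epsilon$, which settles this case.

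Otherwise apply Proposition \ref{prop:key} with $m=3$. Take $(\alpha,\beta)=(0,1)$ for (a), and $(\alpha,\beta)=(1,1-\gamma)$ for (b). In both cases $\E\|\xi\|_*^{2(\alpha+\beta)}<\infty$. Put $\bar\eta=\sup_{t\ge n}\eta_t\le1$ and $\alpha'=\max\{\alpha,1/2\}$. The function
\[
\chi_K(v)=K^\alpha\min\{(v/K)^{\alpha'},(v/K)^3\}
\]
dominates $\varphi_K(v)$ and is nonincreasing in $K$. Also, $\chi_K(\eta^2v)/\eta$ is nondecreasing in $\eta$. Hence the $t$-th summand in \eqref{key} is at most $\eta_t\psi(K_t)$, where
\[
\psi(K)=\bar\eta K^{\alpha-3}+\bar\eta^{-1}\E\chi_K\big(\bar\eta^2\|\xi\|_*^2\big).
\]
Since $\alpha'<\alpha+\beta<3$, scaling gives $\int_0^\infty\chi_K(v)K^{\beta-1}dK=Cv^{\alpha+\beta}$. As $\psi$ is nonincreasing,
\begin{align*}
\sum_{t=n}^{T-1}\eta_t\psi(K_t)&\le\int_0^\infty\psi\big((1+\kappa s)^{1/\beta}\big)ds=\frac\beta\kappa\int_1^\infty\psi(K)K^{\beta-1}dK\\
&\le\frac C\kappa\Big(\bar\eta+\bar\eta^{2(\alpha+\beta)-1}\E\|\xi\|_*^{2(\alpha+\beta)}\Big)\le C_\epsilon\bar\eta ,
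\end{align*}
where $C_\epsilon$ does not depend on $n$ or $T$. As $T\to\infty$ we have $K_n\to\infty$, so $\E\varphi_{K_n}(V_n)\to0$ by dominated convergence. Therefore
\[
\limsup_{T\to\infty}\E\varphi_1(V_T)\le\epsilon^m+C_\epsilon\sup_{t\ge n}\eta_t .
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Polynomially decaying step sizes}

\begin{proof}[Proof of Theorem \ref{thm:rate}(a) and (b)]
Apply Proposition \ref{prop:key} with $\alpha=1$, a fixed admissible $n$, and $m\ge\max\{3,q/2\}$ so large that $(1-a)(m-1)\ge2$. Constants may depend on $\epsilon$ and $n$. Put $\lambda=(q-2)/(2\beta)$. Let $l_T=\log T$ if $aq=1$, and $l_T=1$ otherwise.

We have $K_t^\beta\ge c(1+(T-t)T^{-a})$. Splitting the sum at $T/2$ gives, for $x,y>0$,
\[
\Sigma(x,y):=\sum_{t=n}^{T-1}\eta_t^xK_t^{-\beta y}\le CT^{-(1-a)y}\sum_{t\le T}t^{-ax}+CT^{-a(x-1)}\int_0^{T^{1-a}}\frac{ds}{(1+s)^y}.
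\]
It follows that
\[
\Sigma\big(2,(m-1)/\beta\big)=O(T^{-a}),\qquad\Sigma(q,\lambda)=O(T^{-a}+l_TT^{-\nu}).
\]
In the second bound, the term with the integral is $O(T^{1-aq-(1-a)\lambda})=O(T^{-\nu})$ if $\lambda<1$. It is $O(T^{-a(q-1)}\log T)=O(T^{-a})$ if $\lambda\ge1$.

Since $1\le q/2\le m$, we have $\varphi_K(v)\le v^{q/2}K^{-\beta\lambda}$. Fix $H\ge1$. In \eqref{key}, use this bound for $V_n$ and on the event $\|\xi\|_*>H$. Use $\varphi_K(v)\le v^mK^{1-m}$ on the event $\|\xi\|_*\le H$. We obtain
\begin{equation}\label{poly}
\E\varphi_1(V_T)\le\epsilon^m+C_HT^{-a}+CT^{-(1-a)\lambda}+Cl_TT^{-\nu}\,\E\big[\|\xi\|_*^q\mathbf 1_{\{\|\xi\|_*>H\}}\big],
\end{equation}
with $C$ independent of $H$. If $\nu\ge0$, then $l_TT^{-\nu}$ is bounded, because $aq=1$ forces $\nu>0$. Letting $T\to\infty$, then $H\to\infty$, then $\epsilon\to0$ proves (a).

Under \eqref{local}, take $\epsilon=0$ and $H=1$. Then \eqref{poly} gives $\E\varphi_1(V_T)=O(T^{-a}+l_TT^{-\nu})$. Moreover $G\ge\mu(D-\varphi_1(D))$ everywhere, since the right side vanishes when $D\ge1$. By \eqref{mean},
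\[
A_{t+1}\le\Big(1-\frac{\mu\eta_t}2\Big)A_t+\frac{\mu\eta_t}2\Big(\E\varphi_1(V_t)+\frac{2b\eta_t}\mu\Big).
\]
For large $T$, iterating from $\lceil T/2\rceil$ gives
\[
A_T\le e^{-cT^{1-a}}A_{\lceil T/2\rceil}+\max_{T/2\le t<T}\Big(\E\varphi_1(V_t)+\frac{2b\eta_t}\mu\Big).
\]
Since $A_t=O(t)$ by \eqref{mean}, this proves (b).
\end{proof}

\section{Sharpness of the Moment Conditions}

In this section the norm is the Euclidean norm $|\cdot|$, $e_1$ is the first coordinate vector, and $w(1)=\inn{w,e_1}$. All examples are built from the smoothed hinge
\[
h(u)=\int_{-\infty}^u\min\{\max\{s-1,0\},1\}\,ds .
\]
It is convex, its derivative is $1$-Lipschitz with values in $[0,1]$, and $0\le h(u)\le|u|$. It vanishes for $u\le1$. For $u\ge2$ we have $h'(u)=1$ and $h(u)\ge u/4$.

\subsection{A mirror map with a long memory}

The next lemma is deterministic. It gives a pair for which a jump of size $R$ keeps the Bregman distance near $R^2$ for a time close to $R^{2-2\gamma}$.

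\begin{lemma}\label{lem:hold}
Let $0<\gamma<1$, $\beta=1-\gamma$ and $0<\omega<2\beta$. There are a mirror map $\Psi$, a nonnegative convex strongly smooth function $r_0$ with minimizer $w^*=0$, and numbers $R_j\ge2$ with $R_{j+1}\ge R_j^3$, such that the following hold.
\begin{enumerate}[(a)]
\item $\nabla\Psi(0)=0$, and $(\Psi,r_0)$ has growth order $\gamma$ and satisfies \eqref{local}.
\item Let $R=R_j$ with $j$ sufficiently large, and let $J\ge8R$. Let $w_n,\dots,w_T$ be any points, and put $\theta_t=\nabla\Psi(w_t)$. Let $\eta_t\in(0,1]$, and let $\bar g_t$ be vectors with $|\bar g_t-\nabla r_0(w_t)|\le1$. Suppose that $\sum_{i=n}^{T-1}\eta_i\le R^{2\beta-\omega}$ and that, for $n\le t\le T$,
\begin{equation}\label{tube}
D(w_t)\le R^2\log R,\qquad\Big|\theta_t-Je_1+\sum_{i=n}^{t-1}\eta_i\bar g_i\Big|\le\frac R{\log R}.
\end{equation}
Then $D(w_T)\ge R^{2-\omega}$.
\end{enumerate}
\end{lemma}

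\begin{proof}
For $\gamma\ge1/2$ take $d=1$, $\Psi(w)=w^2/2$, $r_0(w)=(1+w^2)^\gamma$ and $R_j=2^{3^j}$. Part (a) follows from $wr_0'(w)=2\gamma w^2(1+w^2)^{\gamma-1}$. In (b) we have $|\bar g_t|\le CR^{2\gamma-1}\log R$. Hence $\sum_i\eta_i|\bar g_i|=o(R)$, and $w_T\ge7R$ for large $j$.

Now let $\gamma<1/2$ and $d=2$. Put $s=1/\beta\in(1,2)$, and fix an integer $N\ge2$ with $6/(N+4)<\omega$. Implied constants depend only on $N$ and $\gamma$, and $o(\cdot)$ refers to $j\to\infty$.

\smallskip
\emph{Step 1: the construction.} For $\Lambda\ge2$ define $R$ by $\Lambda^{N+4}=R^{1-2\gamma}$, and put
\[
B_k=R\Lambda^{-k},\qquad u_k=(1,k),\qquad v_k=(k+4/\Lambda,-1).
\]
Then
\begin{equation}\label{pairing}
\inn{v_i,u_k}=i-k+4/\Lambda,\qquad B_{N+4}=R^{2\gamma}\ge1 .
\end{equation}
Define the nonnegative convex functions
\[
U_R(\theta)=\sum_{k=1}^NB_kR\,h\Big(\frac{\inn{u_k,\theta}}R\Big),\qquad
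H_R(w)=\sum_{k=1}^{N-1}B_{k+1}B_{k+2}\,h\Big(\frac{\inn{v_k,w}}{B_{k+1}}\Big).
\]
Both vanish on a ball of radius $c\Lambda$ about the origin. Their gradients have size $O(R)$ and Lipschitz constant $O(1/\Lambda)$. Let $\Lambda_1=2$ and $\Lambda_{j+1}=R_j^3$, where $R_j$ corresponds to $\Lambda_j$. Put
\[
U(\theta)=(1+|\theta|^2)^{s/2}-1+\sum_jU_{R_j}(\theta),\qquad r_0(w)=(1+|w|^2)^{1/2}+\sum_jH_{R_j}(w).
\]
The sums are locally finite and $\sum_j1/\Lambda_j<\infty$. Hence both functions are strictly convex, have Lipschitz gradients, and are minimized at $0$. Moreover $U(0)=0$ and $U(\theta)\ge|\theta|^s-1$.

Let $\Psi$ be the Fenchel conjugate of $U$. It is finite because $U$ is superlinear, differentiable because $U$ is strictly convex, and strongly convex because $\nabla U$ is Lipschitz. We have $\nabla\Psi=(\nabla U)^{-1}$, and Fenchel's equality gives
\[
D(w)=U(\nabla\Psi(w)).
\]
The lower bound on $U$ gives $\Psi(w)=O(|w|^{s/(s-1)})=O(|w|^{1/\gamma})$. By Proposition \ref{prop:growth}(b), the pair has growth order $\gamma$. Near the origin all hinge terms vanish, so $D(w)$ and $\inn{w,\nabla r_0(w)}$ are both comparable to $|w|^2$. This proves (a).

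\smallskip
\emph{Step 2: only one scale matters.} Let $R=R_j$ and $\Lambda=\Lambda_j$, and assume the hypotheses of (b). Since $U(\theta_t)\le R^2\log R$, both $\theta_t$ and $w_t=\nabla U(\theta_t)$ are $o(R^3)=o(\Lambda_{j+1})$. So the terms of index greater than $j$ vanish near these points. The terms of index less than $j$ contribute $O(R_{j-1})=O(\Lambda^{1/3})$ to each gradient. The first term of $U$ has gradient of size at most $2(1+U(\theta_t))^\gamma=O(R^{2\gamma}\log R)$. Since $B_N=\Lambda^4R^{2\gamma}$, we obtain, uniformly in $t$,
\begin{align}
w_t&=\sum_{k=1}^Nh'\Big(\frac{\inn{u_k,\theta_t}}R\Big)B_ku_k+o(B_N),\label{wexp}\\
\bar g_t&=\sum_{i=1}^{N-1}h'\Big(\frac{\inn{v_i,w_t}}{B_{i+1}}\Big)B_{i+2}v_i+o(\Lambda).\label{gexp}
\end{align}

Pair \eqref{gexp} with $u_k$ and use \eqref{pairing}. The terms $i<k$ are nonpositive. The terms $i=k$ and $i=k+1$, if present, contribute at most $4B_{k+3}$ and $(1+o(1))B_{k+3}$. The rest is $o(B_{k+3})$, since $B_{N+3}\ge\Lambda$. Thus, for large $j$,
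\begin{equation}\label{slow}
\inn{u_k,\bar g_t}\le6B_{k+3}\quad(1\le k\le N),\qquad\inn{u_N,\bar g_t}\le\Lambda .
\end{equation}

Suppose next that $k<N$ and $\inn{u_k,\theta_t}\ge2R$. Pair \eqref{wexp} with $v_k$. The terms of index less than $k$ are nonnegative, the $k$-th term equals $4B_{k+1}$, and the rest is at least $-(1+o(1))B_{k+1}$. Hence $\inn{v_k,w_t}\ge2B_{k+1}$, and the factor $h'$ in the $k$-th term of \eqref{gexp} equals $1$. Pairing \eqref{gexp} with $u_{k+1}$ now gives
$\inn{u_{k+1},\bar g_t}\le-(1-4/\Lambda)B_{k+2}+6B_{k+4}$. Therefore
\begin{equation}\label{push}
k<N,\quad\inn{u_k,\theta_t}\ge2R\quad\Longrightarrow\quad\inn{u_{k+1},\bar g_t}\le-B_{k+2}/2 .
\end{equation}

\smallskip
\emph{Step 3: the cascade.} Put $\tau_t=\sum_{i=n}^{t-1}\eta_i$. Let $\vartheta$ be the continuous path on $[0,\tau_T]$ that starts at $Je_1$ and has derivative $-\bar g_t$ on $(\tau_t,\tau_{t+1})$. Put $X_k=\inn{u_k,\vartheta}$, so that $X_k(0)=J$. By \eqref{tube} and $|\bar g_t|=O(B_3)$, we have $|\vartheta-\theta_t|=o(R)$ on $[\tau_t,\tau_{t+1}]$. So \eqref{slow} and \eqref{push} give, almost everywhere,
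\[
X_k'\ge-6B_{k+3},\qquad X_N'\ge-\Lambda,\qquad X_{k+1}'\ge B_{k+2}/2\ \text{ wherever }X_k\ge3R\ \ (k<N).
\]
Define
\[
\ell_k=6R\Big(\frac\Lambda{48}\Big)^{k-1},\qquad\Delta_k=\frac{\ell_k}{12B_{k+3}}\ \ (k<N),\qquad\Delta_N=\frac{\ell_N}{2\Lambda},\qquad S_k=\sum_{i<k}\Delta_i .
\]
We claim that, for each $k\le N$ with $S_k\le\tau_T$,
\begin{equation}\label{cascade}
X_k(S_k)\ge\ell_k,\qquad X_k\ge\ell_k/2\ \text{ on }[S_k,S_{k+1}]\cap[0,\tau_T].
\end{equation}
The second assertion follows from the first and the lower bound on $X_k'$. The first holds for $k=1$. Suppose it holds for some $k<N$, and that $S_{k+1}\le\tau_T$. Then $X_k\ge\ell_k/2\ge3R$ on $[S_k,S_{k+1}]$. Since $S_k\le N\Delta_k$,
\[
X_{k+1}(S_{k+1})\ge-6B_{k+4}S_k+\frac{B_{k+2}\Delta_k}2\ge-\frac{N\ell_k}{2\Lambda}+\frac{\Lambda\ell_k}{24}\ge\ell_{k+1}
\]
for large $j$. This proves \eqref{cascade}.

Now $\Delta_N=3\cdot48^{1-N}R^{2\beta}\Lambda^{-6}$ and $\Lambda^6=o(R^\omega)$. Hence $\tau_T\le\Delta_N\le S_{N+1}$. By \eqref{cascade}, $X_k(\tau_T)\ge\ell_k/2$ for some $k\le N$. By \eqref{tube}, $\inn{u_k,\theta_T}\ge\ell_k/2-R\ge\ell_k/3\ge2R$. Consequently,
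\[
D(w_T)\ge U_R(\theta_T)\ge\frac{B_k\ell_k}{12}=\frac{R^2}{2\cdot48^{k-1}\Lambda}\ge R^{2-\omega}
\]
for large $j$.
\end{proof}

\subsection{Lower bounds from rare large samples}

Let $r_0$ be as in Lemma \ref{lem:hold}. Let $Y$ be a nonconstant random variable with values in $\{0\}\cup[1,\infty)$ and $\E Y^2\le1$. Define
\begin{equation}\label{loss}
f(w,Y)=Y^2h\Big(3-\frac{w(1)}Y\Big)+(\E Y)\,h\big(3+w(1)\big)+r_0(w),
\end{equation}
where the first term is $0$ if $Y=0$. This term is a nonnegative convex $1$-strongly smooth loss with input $x=e_1$. The other two terms form a nonnegative convex strongly smooth regularizer. The risk is finite because $h(u)\le|u|$.

The gradient of the first term is $-Yh'(3-w(1)/Y)e_1$, and it equals $-Ye_1$ when $w(1)\le Y$. Hence $F-r_0$ is convex, its gradient vanishes at $0$, and
\begin{equation}\label{noise}
|\nabla F(w)-\nabla r_0(w)|\le1,\qquad\E|\nabla f(w,Y)-\nabla F(w)|^2\le1 .
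\end{equation}
It follows that $w^*=0$, $\xi=(\E Y-Y)e_1$ and $G(w)\ge\inn{w,\nabla r_0(w)}$. So $(\Psi,F)$ inherits growth order $\gamma$ and \eqref{local} from $(\Psi,r_0)$. We write $Y_t$ for the $t$-th sample. The initial point is arbitrary.

\begin{proof}[Proof of Theorem \ref{thm:rate}(c)]
We may assume $\gamma>0$, because a positive growth order implies order $0$ and $\nu$ is continuous in $\gamma$. Take $\Psi$, $r_0$ and $R_j$ from Lemma \ref{lem:hold}, with $\omega$ to be chosen at the end.

Let $T_j$ be the largest integer $T$ with $\sum_{t<T}\eta_t\le R_j^{2\beta-\omega}$. Then $T_j^{1-a}$ is comparable to $R_j^{2\beta-\omega}$. Put
\[
n_j=\begin{cases}\lfloor T_j/2\rfloor,&aq\le1,\\ \lceil\log T_j\rceil,&aq>1,\end{cases}
\qquad y_j=\frac{16R_j}{\eta_{n_j}},\qquad p_j=\frac1{y_j^q\log R_j}.
\]
After discarding finitely many $j$, we have $2\le2n_j\le T_j$, the numbers $y_j\ge1$ are strictly increasing, and $\sum_j1/\log R_j\le1/2$. Let $Y=y_j$ with probability $p_j$, and $Y=0$ with the remaining probability. Then $\E Y^2\le\E Y^q\le1/2$. We use the loss \eqref{loss}.

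Fix a large $j$ and write $R=R_j$ and $T=T_j$. For $n_j\le t<2n_j$ consider the disjoint events
\[
E_t=\{|w_t|\le1,\ Y_t=y_j,\ Y_i\ne y_j\text{ for }n_j\le i<t\}.
\]
By Theorem \ref{thm:main}(a), $\Pp(|w_t|\le1)\to1$. Also
\[
n_jp_j\le n_j\eta_{n_j}^2R^{-2}\le\eta_{n_j}R^{2\beta-\omega-2}\to0 .
\]
Since $Y_t$ is independent of the past, $\Pp(E_t)\ge p_j/2$ for large $j$.

On $E_t$ we have $\theta_{t+1}=Je_1+O(1)$ with $J=\eta_ty_j\in[8R,16R]$. By \eqref{sandwich}, $V_{t+1}\le CR^2$. Condition on $Y_1,\dots,Y_t$ within $E_t$, and note that $\sum_{i=t+1}^{T-1}\eta_i^2\le R^{2-\omega}$. By \eqref{mean}, the process $V_i+b\sum_{l=i}^{T-1}\eta_l^2$, $t<i\le T$, is a nonnegative supermartingale. Its maximal inequality shows that
\[
\max_{t<i\le T}V_i\le R^2\log R
\]
except with conditional probability $O(1/\log R)$. By \eqref{noise} and Doob's inequality,
\[
\max_{t<i\le T}\Big|\sum_{l=t+1}^{i-1}\eta_l\big(g_l-\nabla F(w_l)\big)\Big|\le\frac R{2\log R}
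\]
except with conditional probability $O(R^{-\omega}\log^2R)$. So both bounds hold with conditional probability at least $1/2$. When they do, Lemma \ref{lem:hold}(b) applies with $n=t+1$ and $\bar g_i=\nabla F(w_i)$, and gives $V_T\ge R^{2-\omega}$.

Summing over $t$, we obtain
\[
A_{T_j}\ge\frac14n_jp_jR_j^{2-\omega}\ge c\,n_j^{1-aq}\,\frac{R_j^{2-q-\omega}}{\log R_j}.
\]
Therefore
\[
\liminf_{j\to\infty}\frac{\log A_{T_j}}{\log T_j}\ge\max\{1-aq,0\}-\frac{(1-a)(q-2+\omega)}{2\beta-\omega}.
\]
The right side tends to $-\nu$ as $\omega\to0$. Choose $\omega$ so that it exceeds $-\nu-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Increasing $q$ if necessary, assume $2<q<4-2\gamma$. As $a\to0$, the exponent $\nu$ tends to $(q-2)/(2-2\gamma)-1<0$. Choose $a$ with $\nu<0$, and use the example just constructed with $\delta=-\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
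For sufficiency, apply Proposition \ref{prop:key} with $\gamma=0$, $\alpha=1$ and $m=3$. Since $K_t\ge1$ and $\varphi_K(v)\le v$, we get
\[
\limsup_{T\to\infty}\E\varphi_1(V_T)\le\epsilon^3+C\sum_{t\ge n}\eta_t^2 .
\]
Letting $n\to\infty$ and $\epsilon\to0$ gives $A_T\to0$.

For necessity, $\sum_t\eta_t=\infty$ follows from Proposition \ref{prop:nec}. Suppose that $\sum_t\eta_t^2=\infty$. Put $\hat\eta_t=\min\{1,\eta_t\}$, and choose $T_j$ with $\sum_{t<T_j}\hat\eta_t^2\ge4^j$. Choose strictly increasing numbers $y_j\ge T_j$ such that
\[
\frac{y_j}2\min_{t<T_j}\hat\eta_t\ge|w_1|+2\sum_{t<T_j}\eta_t .
\]
Let $Y=y_j$ with probability $p_j=2^{-j-1}y_j^{-2}$, and $Y=0$ otherwise. Use \eqref{loss} with $d=1$, $\Psi(w)=w^2/2$ and $r_0(w)=(1+w^2)^{1/2}$.

Every step satisfies $w_{t+1}\ge w_t-2\eta_t$. If $Y_t=y_j$, then $w_{t+1}\ge\min\{y_j,w_t+\eta_ty_j\}-2\eta_t$. Hence $w_{T_j}\ge\hat\eta_ty_j/2$ whenever $Y_t=y_j$ and $t<T_j$. The value $y_j$ first occurs at a given time $t<T_j$ with probability at least $p_j(1-T_jp_j)\ge p_j/2$. Thus
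\[
A_{T_j}\ge\frac{p_jy_j^2}{16}\sum_{t<T_j}\hat\eta_t^2\ge2^{j-5}\to\infty .\qedhere
\]
\end{proof}

\section{Proofs of the Explicit Results}\label{sec:explicit}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
Under \eqref{control}, $G(w)>0$ for $w\ne w^*$, so the minimizer is unique. Convexity gives $\Omega(u)\ge\Omega(1)u$ for $u\ge1$. Since $D(w)\to\infty$ as $\|w\|\to\infty$, the pair has growth order $1$.

Now let $w^*$ be the only minimizer. The minimum $c$ of $F-F(w^*)$ on the unit sphere about $w^*$ is positive. By convexity,
\[
G(w)\ge F(w)-F(w^*)\ge c\|w-w^*\|\qquad\text{for }\|w-w^*\|\ge1 .
\]
This proves (a) and the last assertion of (b). Convexity of $\Psi$ gives $\inn{w-w^*,\nabla\Psi(w)}\le\Psi(2w-w^*)-\Psi(w)$. Hence
\[
D(w)\le\Psi(w^*)-2\Psi(w)+\Psi(2w-w^*)=O(\|w\|^l),
\]
and (b) follows. Note that $k\le2\le l$, by the smoothness of $F$ and the strong convexity of $\Psi$.

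For (c), the function $G/\min\{D,D^\gamma\}$ is continuous and positive on the closed set $\{D\ge\epsilon\}$, and has a positive lower limit at infinity. So its infimum on this set is positive. For small $\epsilon$, the set $\{D<\epsilon\}$ lies in the neighborhood in \eqref{local}. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
The losses are convex and uniformly strongly smooth, and $\xi$ is bounded. By Theorem \ref{thm:main}(b) with $\gamma=0$, condition \eqref{steps} implies $A_t\to0$. By \eqref{sandwich}, this implies mean square convergence. Mean square convergence implies \eqref{steps} by Proposition \ref{prop:nec}.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:power}]
Take $C_m=m+m^4/2+6m^24^{m-2}$. Since $m|M|\le v/2+m^2Q$ and $P/2\le v/4$, we have $\Pi\ge0$. If $Q>v$, then $v'\le(2+\sqrt2)Q\le4Q$.

Let $Q\le v$ and put $\Delta=M+Q$. Then $|\Delta|\le(1+\sqrt2)\sqrt{vQ}$, so $\Delta^2\le6vQ$ and $|\Delta|\le3v$. By Taylor's formula,
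\[
(v')^m\le(v-P+\Delta)^m\le(v-P)^m+m(v-P)^{m-1}\Delta+m^2(4v)^{m-2}\cdot6vQ .
\]
The first term on the right is at most $v^{m-1}(v-P)$. The second is at most $mv^{m-1}(M+Q)+m^2v^{m-2}P|M|$. Finally, $P\le\sqrt{Pv/2}$ gives
\[
m^2P|M|\le m^2v\sqrt{PQ}\le v\big(P/2+m^4Q/2\big).
\]
Adding these bounds yields $(v')^m\le\Pi$.
\end{proof}

\end{document}
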